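# Global Stability of Price Directed Regulation Service by Heterogeneous Appliance Pools

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhang, Caramanis and Baillieul observed that when a price makes duty cycle appliances follow a regulation signal, the idle temperatures settle on a trapezoid whose knee is a function of the signal. Their pricing theory assumes this. We give a sharp condition for it in the large-pool model where packets have a common exponential duration and each packet returns its zone to a fixed, appliance specific temperature. The condition is that the idle time needed to reach a given utility is one common curve, up to an appliance specific scale and offset. Under it we prove (i) an exact entropy balance for the pool, and (ii) that every price that is nondecreasing in the tracking error, at any gain up to exact tracking, is globally exponentially stabilizing. The pool approaches a flat profile with an exponential flank, determined by the current signal, up to an error proportional to the first two derivatives of the signal. The constants depend neither on the gain nor on the number of appliance types. For smooth policies, one derivative suffices, deviations from the common curve that are small relative to the gain are allowed, and the price estimate holds asymptotically for large finite pools. Conversely, (iii) from any two smooth curves that are not related by scale and offset, we build a pool whose price oscillates forever while its consumption is exactly constant.

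## I. Introduction

A building can sell regulation service reserves (RSR) by broadcasting a price to cooling appliances that buy energy in packets [1], [2]. The price then acts in two ways. It decides who buys now, and it reshapes the temperatures that decide who will want to buy later. Zhang, Caramanis and Baillieul [1] made the second effect the center of their model. In simulations they found the idle temperature distribution close to a trapezoid, with a knee $\hat T$ strongly correlated with the RSR signal $y$. They adopted $\hat T$ as a sufficient statistic, regressed it on $y$, and proved that the optimal price of the reduced problem increases with consumption.

The reduction presupposes that the hidden distribution is stable under such a price. This is not evident. Real time pricing can be volatile [3], and market based control can synchronize thermostatic loads and sustain oscillations [4]. Nazir and Hiskens [5] single out stability guarantees as an outstanding difficulty. A good tracking record does not settle the matter, because groups of appliances might oscillate against each other without moving the meter.

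The closest guarantees that we know are of two kinds. Bušić and Meyn [6], [7] prove passivity of the *linearized* response of identical loads that are reversible or run a specially designed randomized rule. For the related time-elapsed model of neurons [8], Perthame, Rieutord and Salort [9] prove global convergence under inhibition of any strength, by $L^1$ non-expansion. Their main theorem concerns *one* population with feedback on its instantaneous firing rate. A price directed pool contains many populations, and the feedback sees only the sum of their consumptions.

This paper gives a global nonlinear theory for such pools, with the plain threshold response of [1]. The appliances may differ in power, price reading rate, and the scale and offset of their preference curves. Theorem 1 shows that monotone prices of any gain are exponentially stabilizing, and that $y$ is a sufficient statistic up to an error controlled by how fast it varies. Theorem 2 shows that a common shape of the preference curves is exactly what such a guarantee requires. The oscillations that arise without it are invisible to the linearization.

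Measuring entropy relative to the steady state of the *current* input is the idea of Hatano and Sasa [10]. Relative entropy for renewal equations is developed in [11]. Feedback arguments that use the derivative of the input appear in [12], [13], and a free energy that decreases under market clearing appears for a different population model in [14]. In [7], loads are designed so that the sensitivity of their steady state matches the measured output. Our starting observation is that packet buyers have such a property at every price, without any design.

Sec. II formulates the model. Sec. III derives the entropy balance and shows that the dissipation controls the entropy along every price path. Sec. IV proves stability. Sec. V states the converse, which is proved in the Appendix. Sec. VI concludes.

## II. Problem Formulation

### A. State Dynamics

There are finitely many types $k$. Type $k$ holds the share $\nu_k>0$ of the installed power, with $\sum_k\nu_k=1$. As in [1], an active appliance finishes its packet at rate $\mu$. An idle one reads the price $u(t)\in[0,\bar u]$ at rate $\lambda_k$ and buys a packet if its utility exceeds the price.

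No evolution equation for the temperatures is given in [1]. We supply one by taking a packet to be a full cooling cycle, which leaves the zone at a temperature that depends only on the type. The utility of an idle appliance is then a function of its *age* $s$, the time since its last packet ended. It exceeds $u$ when $s>\tau_k(u)$. We call $\tau_k$ the *preference curve*.

The state of type $k$ is the probability distribution $p_k=(m_k,\rho_k)$, where $m_k$ is the active fraction and $\rho_k$ is the density of idle ages. In a large pool,

$$
\begin{aligned}
&(\partial_t+\partial_s)\rho_k=-\lambda_k\mathbf 1_{\{s>\tau_k(u)\}}\rho_k,\qquad \rho_k(t,0)=\varphi_k:=\mu m_k,\\
&\dot m_k=f_k-\varphi_k,\qquad f_k=\lambda_k\int_{\tau_k(u)}^\infty\rho_k\,ds .
\end{aligned}\tag{1}
$$

Initial states are assumed to have $m_k>0$ and bounded $\rho_k$ with finite first moment. These properties persist, uniformly on bounded time intervals. The consumption $i=\sum\nu_km_k$ and the purchase rate $a=\sum\nu_kf_k$ satisfy

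$$\frac{di}{dt}=a-\mu i. \tag{2}$$

### B. Preference Curves

**Assumption A** After a common increasing change of the price scale, the curves are $C^1$ and satisfy

$$|\tau_k'/c_k-1|\le\delta\le\tfrac12,\qquad 0\le\tau_k\le\tau_+ ,$$

with $c_k\in[c_-,c_+]$, $\lambda_k\in[\lambda_-,\lambda_+]$ and $c_-,\lambda_->0$.

The main case is $\delta=0$, that is, $\tau_k(u)=d_k+c_ku$. It covers two standard situations.

1. Utilities are affine in temperature, as in [1], and zones warm at constant speeds. Slopes and speeds may all differ.
2. Zones warm by Newton's law toward a common outside temperature $T_a$, and share one increasing utility function. With time constant $\theta_k$ and restart temperature $T_k\le T_{\min}$, temperature $T$ is reached at age $\theta_k\log\frac{T_a-T_k}{T_a-T}$. This is affine in $\log(T_a-T)$ for every $k$.

Outside the Appendix, $C$ denotes constants that depend only on $\mu,\bar u,\lambda_\pm,c_\pm,\tau_+$.

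### C. Price Policies

A monotone policy is a relation $u(t)\in\partial G(i(t),y(t))$, where $G(\cdot,y)$ is convex with slopes in $[0,\bar u]$. We consider two classes, each with a number $\varepsilon$ that measures how fast the signal moves.

**(P1)** *Error feedback of any gain.* Here $G=G_0(i-r)$, where $r=\bar n+Ry$ is the requested consumption and $G_0$ is any such convex function. We set $\varepsilon=\|\dot r\|_\infty+\|\ddot r\|_\infty$. The choice $G_0(w)=\bar u\max(w,0)$ is *exact tracking*: $i=r$ whenever the price is not saturated.

**(P2)** *Smooth state feedback.* Here $u=g(i,y)$ with $g\in C^1$ and $0\le\partial_ig\le L$, and $y$ is Lipschitz with values in $[-1,1]$. We set $\varepsilon=\|\partial_yg\|_\infty\|\dot y\|_\infty$. Monotonicity in $i$ is the property proved for the optimal price in [1, Theorem 1].

Neither class observes any temperature.

**Lemma 1** For each of these policies, the closed loop has a solution on $[0,\infty)$ with a measurable price. Its state trajectory is unique.

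*Proof.* Fix a continuous path of nonnegative functions $\rho_k(t,\cdot)\in L^1$, and put

$$\alpha(t,z)=\sum_k\nu_k\lambda_k\int_{\tau_k(z)}^\infty\rho_k\,ds.$$

This is continuous, and nonincreasing in $z$. The inclusion $\dot x\in\alpha(t,\partial G(x,y))-\mu x$ has an upper semicontinuous right side with compact interval values. By Filippov's existence and selection theorems [15], it has a solution with $x(0)=i(0)$, realized by a measurable $u\in\partial G(x,y)$.

For a second path $\tilde\rho$, monotonicity of $\partial G$ gives, almost everywhere,

$$\tfrac{d}{dt}|x-\tilde x|+|\alpha(t,u)-\alpha(t,\tilde u)|\le\lambda_+\sum\nu_k\|\rho_k-\tilde\rho_k\|_1 .$$

On the set $\{x=\tilde x\}$ we have used that $\dot x=\dot{\tilde x}$ almost everywhere. All thresholds move in the same direction. Hence the second term on the left equals the $\nu$-weighted $L^1$ distance between $\lambda_k\mathbf 1_{\{s\le\tau_k(u)\}}\rho_k$ and $\lambda_k\mathbf 1_{\{s\le\tau_k(\tilde u)\}}\rho_k$.

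Compute $f_k$ and $m_k$ from $\rho_k$ and $u$. Define a new path by

$$(\partial_t+\partial_s+\lambda_k)\rho_k^{\rm new}=\lambda_k\mathbf 1_{\{s\le\tau_k(u)\}}\rho_k,\qquad \rho_k^{\rm new}(t,0)=\mu m_k,$$

with the given initial state. By the estimate, this map is well defined and is a contraction on an interval whose length depends only on $\lambda_+$ and $\mu$. Its fixed points are the closed loop solutions, with $x=i$ by (2). $\square$

## III. Entropy of the Preference Distribution

### A. Steady State Distribution

At a constant price $z$, the steady state $\bar p_k(z)$ of (1) is

$$\bar m_k=\frac{\bar f_k}{\mu},\qquad \bar\rho_k(s)=\bar f_k\,e^{-\lambda_k(s-\tau_k(z))^+},\qquad \bar f_k(z)=\frac1{\mu^{-1}+\tau_k(z)+\lambda_k^{-1}} .\tag{3}$$

For constant warming speed, this is the trapezoid of [1] with an exponential flank in place of a straight one.

The steady purchase rate $\bar a=\sum\nu_k\bar f_k$ satisfies

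$$-\bar a'=\sum\nu_k\tau_k'\bar f_k^2\ge\sigma$$

for a constant $\sigma\ge1/C$. Hence for each $y$ there is a unique price $u^\circ(y)$ with $u^\circ\in\partial G(\bar a(u^\circ)/\mu,\,y)$. It is the equilibrium price when the signal is frozen at $y$.

### B. Entropy Balance

Let $\Lambda(x|x')=x\log(x/x')-x+x'$. We use the elementary bounds

$$(\sqrt x-\sqrt{x'})^2\le\Lambda(x|x')\le(x-x')^2/x'. \tag{4}$$

Let $K_k(t,z)$ be the relative entropy of $p_k(t)$ with respect to $\bar p_k(z)$. Define the rescaled flank and the *dissipation* by

$$h_k(t,x)=e^{\lambda_kx}\rho_k\big(t,\tau_k(u(t))+x\big),\qquad D_k(t)=\int_0^\infty\Lambda(h_k|\varphi_k)\,\lambda_ke^{-\lambda_kx}dx\ \ge0 .$$

For the pool, put

$$K=\sum_k\frac{\nu_k}{c_k}K_k,\qquad D=\sum_k\frac{\nu_k}{c_k}D_k .$$

When the second argument of $K_k$ or $K$ is omitted, it is $u(t)$.

**Proposition 1** Along any measurable price path,

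$$
\begin{aligned}
\partial_tK_k(t,z)&=-D_k(t)+O(|z-u(t)|),\\
\partial_zK_k(t,z)&=-\tau_k'(z)\Big[\lambda_k\int_{\tau_k(z)}^\infty\rho_k\,ds-\bar f_k(z)\Big],
\end{aligned}\tag{5}
$$

where the $O$ term is uniform on bounded time intervals. If the price is Lipschitz, then

$$\dot K=-D-\dot u\sum_k\nu_k\frac{\tau_k'(u)}{c_k}\big(f_k-\bar f_k(u)\big).\tag{6}$$

*Proof.* Drop the index and write $\tau=\tau(u(t))$. By (3),

$$K(t,z)=m\log\varphi+\int\rho\log\rho\,ds+\lambda\int(s-\tau(z))^+\rho\,ds-\log\bar f(z).$$

Differentiating in $z$ gives the second formula. Along characteristics, the time derivatives of the first three terms are, respectively,

$$(f-\varphi)(1+\log\varphi),\qquad \varphi\log\varphi-f-\lambda\int_\tau^\infty\rho\log\rho,$$

$$\lambda\int_{\tau(z)}^\infty\rho-\lambda^2\int_\tau^\infty(s-\tau(z))^+\rho .$$

All the integrals converge because $\rho$ is bounded with finite first moment. The sum is Lipschitz in $z$. At $z=u(t)$ it equals

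$$f-\varphi-\int_0^\infty h\log(h/\varphi)\,\lambda e^{-\lambda x}dx .$$

This is $-D$, since $f=\int h\,\lambda e^{-\lambda x}dx$. The chain rule gives (6). $\square$

**Remark 1** When $\delta=0$, (6) reads

$$\dot K=-D-\dot u\,\big(a-\bar a(u)\big).$$

The heterogeneity has disappeared from the source term, which contains only the price and the total purchase rate. The weights $1/c_k$ are what make this happen.

### C. Dissipation Controls the Entropy

The dissipation sees only the appliances whose utility exceeds the price. Over a time window, it nevertheless controls the whole distribution, however rough the price is.

**Lemma 2** For every type and every measurable price path,

$$\int_{\tau_+}^{2\tau_+}K_k\,dt\le C\int_0^{2\tau_+}D_k\,dt .$$

*Proof.* Drop the index. Write $\tau(t)=\tau(u(t))$, $\bar f=\bar f(u(t))$, $J=[0,2\tau_+]$ and $\mathcal D=\int_JD\,dt$. Note that $f\le\lambda$, $\varphi\le\mu$ and $\bar f\ge1/C$. For any $x'>0$,

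$$\int\Lambda(h|x')\,\lambda e^{-\lambda x}dx=\int\Lambda(h|f)\,\lambda e^{-\lambda x}dx+\Lambda(f|x').\tag{7}$$

Taking $x'=\varphi$ and using (4) gives $(f-\varphi)^2\le CD$. Since $\dot\varphi=\mu(f-\varphi)$,

$$\sup_{t,t'\in J}|\varphi(t)-\varphi(t')|^2\le C\mathcal D.\tag{8}$$

*1) Reduction to the flat part.* Both distributions have mass one, so

$$K=\mu^{-1}\Lambda(\varphi|\bar f)+\int_0^\tau\Lambda(\rho|\bar f)\,ds+\lambda^{-1}\int\Lambda(h|\bar f)\,\lambda e^{-\lambda x}dx .$$

By (7), the last integral is at most $D+\Lambda(f|\bar f)$. Equality of the masses also gives

$$(\varphi-\bar f)(\mu^{-1}+\tau+\lambda^{-1})=\int_0^\tau(\varphi-\rho)\,ds+\lambda^{-1}(\varphi-f).$$

With the upper bound in (4), these imply

$$K(t)\le CD(t)+C\int_0^{\tau(t)}\big(\rho(t,s)-\varphi(t)\big)^2ds.\tag{9}$$

*2) The threshold is nearly constant.* An appliance older than $\tau_+$ buys at any price. Thus, for $s>\tau_+$, the quantity $Z(s)=e^{\lambda(s+t)}\rho(t,s+t)$ does not depend on $t$. Put $b(t)=(\varphi(t)e^{\lambda\tau(t)})^{1/2}$. Restrict the integral that defines $D$ to ages above $\tau_++t$, and use (4) and Jensen's inequality:

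$$D(t)\ge e^{-\lambda t}\int_{\tau_+}^\infty\big(\sqrt{Z(s)}-b(t)\big)^2\lambda e^{-\lambda s}ds\ge e^{-\lambda(t+\tau_+)}\big(b_0-b(t)\big)^2 .$$

Here $b_0$ is a weighted mean of $\sqrt Z$ and does not depend on $t$. As $b\le C$, it follows that

$$\iint_{J\times J}\big(b(t)^2-b(t')^2\big)^2dt\,dt'\le C\mathcal D.$$

By (8), we may replace $b(t)^2$ here by $\varphi(0)e^{\lambda\tau(t)}$. With $\tau_0$ the mean of $\tau$ on $J$ and $q(t)=|\tau(t)-\tau_0|$, we obtain

$$\varphi(0)^2\int_Jq^2\,dt\le C\mathcal D.\tag{10}$$

*3) The flat part has lost little mass.* Let $t\in[\tau_+,2\tau_+]$ and $s\le\tau(t)$. Then $\rho(t,s)=\varphi(t-s)e^{-\lambda X}$, where $X$ is the time this cohort has spent above the threshold. If it was above the threshold at time $t-v$, then $\tau(t)-\tau(t-v)>v$. Hence $X$ is at most the measure $X(t)$ of the set

$$\Omega_t=\{v\in[0,\tau_+]:\ v<2q(t)\ \text{ or }\ v<2q(t-v)\}.$$

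Since $X(t)^2\le2\int_{\Omega_t}v\,dv$, Fubini's theorem gives

$$\int_{\tau_+}^{2\tau_+}X(t)^2dt\le8\int_Jq^2\,dt.\tag{11}$$

By (8), $|\rho(t,s)-\varphi(t)|\le C\sqrt{\mathcal D}+\lambda\varphi(0)X(t)$. Insert this in (9), integrate, and apply (11) and (10). $\square$

## IV. Properties of the Closed Loop

### A. A Lyapunov Function

Let $\Psi(\cdot,y)$ be the convex conjugate of $G(\cdot,y)$. Its domain lies in $[0,\bar u]$, and the policy says that $i\in\partial\Psi(u,y)$. Put $\beta=\dot r$ under (P1) and $\beta=0$ under (P2). Define

$$V(t,z)=\mu\Psi(z,y(t))+\beta(t)z-\int_0^z\bar a-v_0(t),$$

where $v_0(t)$ makes the minimum over $z$ equal to zero. Let $u^*(t)$ be the minimizer, and set

$$E(t)=K(t,u(t))+V(t,u(t)).$$

For every policy, $V(t,\cdot)$ is $\sigma$-strongly convex. At $u(t)$ it has the subgradient $\mu i-\bar a(u)+\beta$. Pinsker's inequality gives

$$\sum\nu_k\big(|f_k-\bar f_k(u)|+|\varphi_k-\bar f_k(u)|\big)\le C\sqrt K .\tag{12}$$

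In particular $|\mu i-\bar a(u)|\le C\sqrt K$. Strong convexity now yields

$$\tfrac\sigma2|u-u^*|^2\le V(t,u)\le C(K+\varepsilon^2),\qquad |u^*-u^\circ(y)|\le\varepsilon/\sigma .\tag{13}$$

**Proposition 2** Under (P1) with $\delta=0$,

$$\dot E\le-D+C\varepsilon\sqrt E$$

in the sense of distributions, and $\operatorname{ess\,lim}_{t\downarrow0}E(t)\le E(0)$.

*Proof.* The price may be discontinuous, so we cannot use (6). Put $W=K+V$ and $w=i-r$. By (5), the subdifferential of $W(t,\cdot)$ is

$$-\alpha(t,z)+\dot r+\mu\,\partial\Psi(z,y),$$

with $\alpha$ as in Lemma 1. This is monotone in $z$, so $W(t,\cdot)$ is convex. By (2), it has the subgradient $-\dot w(t)$ at $u(t)$. Therefore

$$E(t+h)-E(t)\le\int_t^{t+h}\partial_tW(v,u(t))\,dv-\dot w(t+h)\big(u(t+h)-u(t)\big).$$

Integrate over $0<h<\eta$. Since $\frac{d}{dt}G_0(w)=u\dot w$ almost everywhere, convexity of $G_0$ gives

$$\int_0^\eta\dot w(t+h)\big(u(t+h)-u(t)\big)dh=G_0(w(t+\eta))-G_0(w(t))-u(t)\big(w(t+\eta)-w(t)\big)\ge0 .$$

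Hence

$$\frac2{\eta^2}\int_0^\eta\big(E(t+h)-E(t)\big)dh\le\frac2{\eta^2}\int_0^\eta\!\int_t^{t+h}\partial_tW(v,u(t))\,dv\,dh.\tag{14}$$

Under (P1), $\Psi(z,y)=G_0^*(z)+rz$. The envelope theorem therefore gives $\partial_tV(t,z)=(\mu\dot r+\ddot r)(z-u^*)$.

Let $\eta\to0$. The left side of (14) tends to $\dot E$ in distributions. By (5) and the continuity of translation in $L^1$, the right side tends in $L^1_{\rm loc}$ to

$$-D+(\mu\dot r+\ddot r)(u-u^*).$$

Now apply (13). It follows that $E$ has essential one-sided limits, and (14) at $t=0$ gives the last claim. $\square$

**Proposition 3** Under (P2),

$$\dot E\le-D+CL\delta^2E+C\varepsilon\sqrt E .$$

*Proof.* Here the price is Lipschitz and $u^*=u^\circ$. Take $G(x,y)=\int_0^xg(x',y)\,dx'$, and put $i^\circ=\bar a(u^\circ)/\mu$. The value $V(t,u)$ is the difference of the values of

$$\mu\big(xz-G(x,y)\big)-\int_0^z\bar a$$

at $(x,z)=(i,u)$ and at $(i^\circ,u^\circ)$. The $x$-derivative of this function vanishes at both points, and the $z$-derivative vanishes at the second. Thus

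$$\frac{d}{dt}V(t,u)=\dot u\,(\mu i-\bar a(u))-\mu\dot y\int_{i^\circ}^i\partial_yg\,dx .$$

Write $i'=di/dt$ and $\xi=\sum\nu_k(\tau_k'/c_k-1)(f_k-\bar f_k)$. Adding (6) and using (2),

$$\dot E=-D-(\partial_ig\;i'+\partial_yg\;\dot y)(i'+\xi)-\mu\dot y\int_{i^\circ}^i\partial_yg\,dx .$$

By (12) and (13), $|\xi|\le C\delta\sqrt E$ and $|i'|+|i-i^\circ|\le C\sqrt E$. Finally, $-\partial_ig\;i'(i'+\xi)\le L\xi^2/4$. $\square$

### B. Global Stability

**Theorem 1** There are constants $C,\gamma,\kappa>0$, depending only on $\mu,\bar u,\lambda_\pm,c_\pm,\tau_+$, with the following property. Let Assumption A hold, and suppose that either

(a) $\delta=0$ and the policy is of class (P1), or

(b) the policy is of class (P2) and $L\delta^2\le\kappa$.

Then for every initial state as in Sec. II-A and almost every $t$,

$$|u(t)-u^\circ(y(t))|^2+\sum_k\nu_k\big\|p_k(t)-\bar p_k\big(u^\circ(y(t))\big)\big\|_1^2\le C\big(e^{-\gamma t}K(0)+\varepsilon^2\big).\tag{15}$$

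In particular, for a constant signal, the price and the preference distributions converge exponentially. If $\delta=0$, there is no restriction on the gain.

*Proof.* Lemma 2 and (13) give

$$\int_{\tau_+}^{2\tau_+}E\,dt\le C\int_0^{2\tau_+}D\,dt+C\varepsilon^2 .\tag{16}$$

Let $0<\theta\le1/\tau_+$, and take $\kappa$ small in terms of $\theta$. Propositions 2 and 3 and Young's inequality give

$$\dot E\le-D+\theta E+C_\theta\varepsilon^2 .$$

Change $E$ on a null set so that this inequality can be integrated between any two times. For $F=e^{-\theta t}E$ and $0\le t\le2\tau_+$,

$$F(2\tau_+)\le F(t)+C_\theta\varepsilon^2,\qquad e^{-2}\int_0^{2\tau_+}D\,dt\le F(0)-F(2\tau_+)+C_\theta\varepsilon^2 .$$

Average the first inequality over $[\tau_+,2\tau_+]$. Then use $F\le E$, (16) and the second inequality. This gives

$$F(2\tau_+)\le C_1\big(F(0)-F(2\tau_+)\big)+C_\theta\varepsilon^2,$$

where $C_1$ does not depend on $\theta$. Hence

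$$E(2\tau_+)\le e^{2\theta\tau_+}\frac{C_1}{1+C_1}\,E(0)+C_\theta\varepsilon^2 .$$

Fix $\theta$ so that the factor in front of $E(0)$ is less than one. Repeating the argument on successive windows gives $E(t)\le C(e^{-\gamma t}E(0)+\varepsilon^2)$.

By (13), $E(0)\le C(K(0)+\varepsilon^2)$. Now (15) follows from (13), Pinsker's inequality, and the fact that $z\mapsto\bar p_k(z)$ is $C$-Lipschitz in $L^1$. $\square$

**Remark 2** The constants do not depend on the number of types or on their shares. They are conservative, because Step 2 of Lemma 2 loses a factor exponential in $\lambda_+\tau_+$. The bound identifies the distribution accurately only when the signal is slow.

### C. The Sufficient Statistic

**Corollary 1** Let $\delta=0$ and use exact tracking. Suppose that $\mu r(t)$ stays in a compact subinterval of $(\bar a(\bar u),\bar a(0))$, and that $\varepsilon$ is small enough in terms of this subinterval and the constants of Theorem 1. Then after a finite time, $i(t)=r(t)$ forever. Moreover, (15) holds with $u^\circ(y)=\bar a^{-1}(\mu(\bar n+Ry))$.

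*Proof.* The price $u^\circ$ stays a fixed distance from $0$ and $\bar u$. By (15), eventually $0<u(t)<\bar u$ almost everywhere. This forces $i=r$, since both are continuous. $\square$

**Remark 3** For identical appliances that warm from $T_{\min}$ at speed $v$, the knee of the limiting profile is

$$\hat T(y)=T_{\min}+v\Big[\frac1{\mu(\bar n+Ry)}-\frac1\mu-\frac1\lambda\Big].$$

Its tangent at $y=0$ has slope $-vR/(\mu\bar n^2)$. This accounts for the form and the sign of the regression $\hat T=\alpha_0+\alpha_1y$ in [1].

### D. Finite Pools

Consider the stochastic system of $N$ equally rated appliances, with type shares tending to $\nu_k$. Let $i^N$ be the active fraction and $u^N=g(i^N,y)$, for a given signal path $y$.

**Corollary 2** In case (b) of Theorem 1,

$$\limsup_{N\to\infty}\ \limsup_{t\to\infty}\ \mathbb E\,|u^N(t)-u^\circ(y(t))|^2\le C\varepsilon^2 .$$

*Proof.* Take any $t_N\to\infty$, fix $S>0$, and shift time so that $t_N$ becomes $S$. Two bounds hold whatever the price does.

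1. Packets end at rate at most $\mu$ per appliance. So the fraction of a type with age in $[s,s']$ is at most $\mu(s'-s)+o(1)$, in probability and locally uniformly in $t,s,s'$.
2. An appliance older than $\tau_++x$ has not read the price for a time $x$. For fixed $x$ and large $N$, this has probability at most $e^{-\lambda_kx}$.

Test the empirical states against a bounded function with bounded continuous derivative. They satisfy the weak form of (1), whose drift is bounded, up to a martingale of variance $O(1/N)$. With the second bound, this makes them tight on $[-2\tau_+,S]$, with continuous limits. Pass to a subsequence along which they converge in law and the shifted signals converge uniformly.

By the first bound, the limiting age distributions have densities at most $\mu$. The indicator in (1) therefore passes to the limit, and the limit solves the closed loop almost surely. It has $m_k(0)>0$. Otherwise type $k$ would have bought nothing on $[-2\tau_+,0]$, although all its members would have been older than $\tau_+$ on the second half of that interval.

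The two bounds also give $\mathbb EK(0)\le C$. The limiting price is continuous, so (15) applies at time $S$ and bounds the limiting expectation by $C(e^{-\gamma S}+\varepsilon^2)$. Let $S\to\infty$. $\square$

## V. Pools Without a Common Preference Curve

Let $z_1,z_2\in C^2[0,\bar u]$ have positive derivatives and vanish at $0$. Say that a pool is *built from* $z_1,z_2$ if each of its curves is $d_k+c_kz_1$ or $d_k+c_kz_2$, with $d_k\ge0$ and $c_k>0$. If $z_1$ and $z_2$ are proportional, Theorem 1(a) applies to every such pool. This is the only case in which stability can be guaranteed at all gains.

**Theorem 2** Suppose that $z_1$ and $z_2$ are not proportional, and let $\lambda,\mu>0$. Then there are a pool built from $z_1,z_2$, with finitely many types and $\lambda_k=\lambda$, and a constant request $r$, such that exact tracking has a periodic solution with $i(t)\equiv r$ and a nonconstant Lipschitz price in $(0,\bar u)$.

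*Proof.* See the Appendix.

**Remark 4** Linearization gives no warning. Around any steady state of any pool with increasing curves, the transfer function from price to purchase rate is

$$-s\sum_k\frac{\nu_k\bar f_k\tau_k'}{1+s/\lambda_k-e^{-s\tau_k}/(1+s/\mu)} .$$

Each denominator has positive real part for $\operatorname{Re}s\ge0$, $s\ne0$, and the value at $s=0$ is $\bar a'<0$. So there are no zeros in the closed right half plane, even for the pools of Theorem 2. Those pools have long offsets $d_k$. They establish necessity and are not meant to describe a typical building.

## VI. Conclusion

For packets of common exponential duration that end at a fixed temperature, the sufficient statistic postulated in [1] follows from the dynamics when the signal is slow and the preference curves have a common shape. Any monotone price of the classes considered then stabilizes the whole distribution, using only the meter and the signal. Without a common shape, exact tracking can hide a permanent oscillation.

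The theorems concern stability and do not assert optimality. They do not cover partial cooling cycles, type dependent packet durations, feedback delay, or policies that jump with the direction of the signal. These are natural next questions, as is a convergence rate in $N$.

## Appendix: Proof of Theorem 2

Notation here is local. We write $j=\sqrt{-1}$, $\langle\cdot\rangle$ for the mean over the circle, and $\hat x(n)=\langle xe^{-jn\theta}\rangle$. The norm $\|\cdot\|_{\rm Lip}$ is the supremum norm plus the Lipschitz constant.

The plan is to choose offsets $d_k$ that shift the phases of the first two harmonics of the response until the two families cancel.

*1) A price wave that separates the curves.* Use $x=z_1(u)+z_2(u)$ as the price. Then $z_1=F(x)$ and $z_2=x-F(x)$, where $F\in C^2$ is not affine. Choose an interior point $x_0$ with $F''(x_0)\ne0$, and let

$$Y(\theta)=x_0+\epsilon(\cos\theta+\sin2\theta).$$

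Taylor expansion gives

$$\langle F(Y)\sin\theta\rangle=\tfrac14F''(x_0)\epsilon^2+o(\epsilon^2),\qquad \langle F(Y)\cos2\theta\rangle=\tfrac18F''(x_0)\epsilon^2+o(\epsilon^2).$$

Fix a small $\epsilon>0$ for which both are nonzero. For a periodic $x$, put $\zeta_1=F(x)$ and $\zeta_2=x-F(x)$.

The coefficient $\hat Y(1)$ is real and $\hat Y(2)$ is imaginary. So at $x=Y$, the numbers $\hat\zeta_1(n)$ and $\hat\zeta_2(n)$ are linearly independent over $\mathbb R$, for $n=1$ and for $n=2$. Choose $\varrho>0$ so that this remains true on

$$\mathcal X=\{x:\|x-Y\|_{\rm Lip}\le\varrho\},$$

and so that all $x\in\mathcal X$ are nonconstant with interior values. The set $\mathcal X$ is convex and compact in the supremum norm. There are unique real numbers $\beta_{ln}(x)$, continuous and bounded on $\mathcal X$, with

$$j\beta_{1n}\hat\zeta_1(n)+j\beta_{2n}\hat\zeta_2(n)=\hat Y(n),\qquad n=1,2.\tag{17}$$

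*2) Periodic response of one type.* Apply the price $x(\omega t)$ to a type with curve $d+cz_l$. Its threshold is $\tau(t)=d+c\zeta(\omega t)$ with $\zeta=\zeta_l$. For small $c$ we have $\dot\tau<1$, so each cohort crosses the threshold once.

Let $\mathcal L=(1+\lambda^{-1}\partial_t)(1+\mu^{-1}\partial_t)$. Suppose that $B$ has a positive periodic derivative and satisfies

$$\mathcal LB(t)=1+B(t-\tau(t)).\tag{18}$$

Then $\varphi=\dot B$ generates a periodic solution of (1). To see this, define $\rho$ from $\varphi$ along characteristics. The mass $Q$ above the threshold satisfies

$$\dot Q+\lambda Q=(1-\dot\tau)\,\varphi(t-\tau).$$

Differentiating (18) shows that $(\varphi+\dot\varphi/\mu)/\lambda$ solves the same equation. Both functions are periodic, so they coincide. This is the equation for $m=\varphi/\mu$. The idle mass below the threshold is $B(t)-B(t-\tau)$, so (18) says that the total mass is one.

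Put $\vartheta=\omega d$, and seek $B=f_0\,(t+c\psi(\omega t))$ with $\langle\psi\rangle=0$. Let $\mathcal L_\omega$ be $\mathcal L$ in the variable $\theta=\omega t$. Its symbol is

$$L_n=(1+jn\omega/\lambda)(1+jn\omega/\mu).$$

Equation (18) becomes

$$\mathcal L_\omega\psi=\chi-\zeta+a_0,\qquad \chi(\theta)=\psi\big(\theta-\vartheta-\omega c\zeta(\theta)\big),\tag{19}$$

where $a_0$ is a constant and $1/f_0=\lambda^{-1}+\mu^{-1}+d+ca_0$.

The operator $\psi\mapsto\mathcal L_\omega\psi-\psi(\cdot-\vartheta)$ is an isomorphism from mean zero $C^2$ functions onto mean zero continuous functions. Indeed, it is a compact perturbation of $\mathcal L_\omega$, and it is injective because $|L_n|>1$ for $n\ne0$.

Equation (19) perturbs this operator by $O(c)$ in norm. For small $c$ it therefore has a unique solution, which depends continuously on $x$ in the supremum norm. This solution is within $O(c)$ in $C^2$ of the solution for $c=0$, and has $f_0>0$ and $\dot B>0$. Consequently $\chi=\chi^0+O(c)$ in $\|\cdot\|_{\rm Lip}$, uniformly on $\mathcal X$, where $\chi^0$ is the value for $c=0$. For $n\neq0$,

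$$\widehat{(\zeta-\chi^0)}(n)=\frac{\hat\zeta(n)}{1-e^{-jn\vartheta}/L_n}=\hat\zeta(n)\sum_{m\ge0}L_n^{-m}e^{-jmn\vartheta}.\tag{20}$$

Given weights $w_k>0$, choose the shares $\nu_k$ proportional to $w_k/f_{0,k}$. The consumption is then constant exactly when $\sum w_k\psi_k=0$. By (19), this holds exactly when

$$\sum_kw_k(\zeta_k-\chi_k)\ \text{ is constant},\tag{21}$$

where $\zeta_k$ is $\zeta_1$ or $\zeta_2$ according to the family of type $k$.

*3) Offsets that shift a single harmonic.* For a sine polynomial $S=\sum_qs_q\sin q\vartheta$, put $b_n(S)=\frac12\sum_{m\ge1}s_{mn}$. We claim that for every $\eta>0$ there are sine polynomials $S^1,S^2$ with

$$\|S^\ell\|_\infty\le\eta,\qquad \sum_{n\ge1}\big(b_n(S^\ell)-\mathbf 1_{\{n=\ell\}}\big)^2\le\eta^2,\qquad\ell=1,2.\tag{22}$$

Take an integer $p\ge3$ and $P=p!$. Let $I(q)$ be the indicator of $q\equiv\pm1\pmod P$, and set

$$S(\vartheta)=\frac{P}{\log M}\sum_{q\le M}I(q)\frac{\sin q\vartheta}{q}.$$

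The function $I$ is even and periodic, so it is a finite combination of cosines. The sum is therefore a fixed finite combination of translates of $\sum_{q\le M}\sin(q\vartheta)/q$, and these sums are bounded uniformly in $M$. Thus $\|S\|_\infty\to0$ as $M\to\infty$. Next,

$$b_n(S)=\frac{P}{2n\log M}\sum_{m\le M/n}\frac{I(mn)}m .$$

This vanishes unless $n$ is coprime to $P$. In particular, it vanishes for $2\le n\le p$. When $n$ is coprime to $P$, the sum runs over two residue classes and is at most $2+2(1+\log M)/P$.

Hence $b_1(S)\to1$, and $0\le b_n(S)\le2/n$ for all $n$ once $M$ is large. It follows that $\sum_{n\ge2}b_n(S)^2\le4/p$. Also, $b_n(S(2\,\cdot))$ equals $b_n(S)$ for odd $n$ and $b_{n/2}(S)$ for even $n$. So $S^1=S$ and $S^2=S(2\,\cdot)-S$ satisfy (22) when first $p$ and then $M$ are large.

*4) Closing the loop.* For $x\in\mathcal X$ and $l=1,2$, let

$$S_l=\beta_{l1}(x)S^1+\beta_{l2}(x)S^2 .$$

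For small $\eta$, we have $|S_l|<1$. Take the $2J$ types with curves $\vartheta/\omega+cz_l$, where $l=1,2$ and $\vartheta=2\pi q/J$, $q=1,\dots,J$. Give them the weights $w=(1+S_l(\vartheta))/J$. Define the mean zero function $\mathcal R(x)$ by

$$\sum_kw_k(\zeta_k-\chi_k)=x-Y+\mathcal R(x)+\text{const}.$$

Suppose first that $c=0$ and that the sum over $\vartheta$ is replaced by an integral. By (20), the $n$th Fourier coefficient of the left side, for $n\ge1$, is then

$$\sum_{l=1,2}\hat\zeta_l(n)\Big[1-\frac j2\sum_{m\ge1}L_n^{-m}s_{l,mn}\Big],$$

where $s_{l,q}$ are the coefficients of $S_l$. As $\omega\to0$, the bracket tends to $1-jb_n(S_l)$. If $b_n(S_l)$ were exactly $\beta_{ln}$ for $n\le2$ and zero otherwise, (17) would give $\mathcal R=0$.

Thus $\mathcal R$ is a sum of four errors. We make them small in $\|\cdot\|_{\rm Lip}$, uniformly on $\mathcal X$, in the following order.

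1. By (22), the error in $b_n(S_l)$ convolves $\zeta_l$ with a kernel of $L^2$ norm $O(\eta)$. Choose $\eta$.
2. The error from $L_n\ne1$ involves finitely many harmonics and tends to zero with $\omega$. Choose $\omega$.
3. The weights of each family sum to one, since $S_l$ is odd. Also, $\chi^0$ is the convolution of $\zeta_l$ with a kernel that is jointly continuous in $(\theta,\vartheta)$, since its Fourier coefficients are $O(n^{-2})$ uniformly in $\vartheta$. So the Riemann sums converge uniformly. Choose $J$.
4. The remaining error is $O(c)$ by Step 2. Choose $c$.

With these choices, $\|\mathcal R(x)\|_{\rm Lip}\le\varrho$ on $\mathcal X$. The map $x\mapsto Y-\mathcal R(x)$ sends $\mathcal X$ into itself and is continuous in the supremum norm. By Schauder's theorem it has a fixed point $x$, and (21) holds there.

The corresponding pool has a periodic solution with constant consumption, which we call $r$. Its price $(z_1+z_2)^{-1}(x(\omega t))$ is Lipschitz, nonconstant and interior. Since $i\equiv r$, it obeys the exact tracking policy. $\square$
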